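# Proximal reweighted least squares for low-rank recovery: sharp complexity and bounds uniform in the smoothing parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal iteratively reweighted algorithm of Ma and Ren minimizes a least squares loss plus a Schatten-$p$ penalty, $0<p<1$, smoothed by a parameter $\varepsilon$. Their main theorem shows that limit points are stationary and that the smallest of the first $N$ squared steps is $O(1/N)$. This paper studies the worst-case number of iterations needed to reach gradient norm $\delta$, when the dimensions, the penalty and proximal parameters, and a bound on the initial objective value are fixed. The number is $O(\varepsilon^{p/2-1}\delta^{-1})$ for their algorithm. It drops to $O(\delta^{-1}+\log\log(1/\varepsilon))$ when the weight is applied alternately on the right and on the left. Explicit examples attain both orders. For the alternating algorithm, the smallest squared step is $O(1/N^2)$ uniformly in $\varepsilon$. With decreasing smoothing parameters such that $\sum_k\varepsilon_k^{p/4}<\infty$, its iterates converge to a stationary point of the unsmoothed problem. No recovery condition is imposed on the measurement map.

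**Keywords:** low-rank matrix recovery; Schatten-$p$ quasi-norm; iteratively reweighted least squares; iteration complexity

## 1 Introduction

Many tasks in signal processing, collaborative filtering and system identification ask for a matrix of low rank that fits linear measurements:

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad A(X)=b, \tag{1.1}$$

where $X\in\mathbb R^{m\times n}$ and $n\le m$. This problem is NP-hard, and the rank is commonly replaced by the nuclear norm [1] or by a Schatten-$p$ quasi-norm with $0<p<1$. For noisy data, the second choice leads to

$$\min_X\ F_0(X)=f(X)+\tau\sum_{i=1}^n\sigma_i(X)^p,\qquad f(X)=\tfrac12\|A(X)-b\|_2^2, \tag{1.2}$$

with $\tau>0$. Iteratively reweighted least squares (IRLS) methods [2–4] smooth the penalty. Following [4], we consider

$$\min_X\ F_\varepsilon(X)=f(X)+\tau\sum_{i=1}^n\big(\sigma_i(X)^2+\varepsilon\big)^{p/2}. \tag{1.3}$$

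Ma and Ren [5] gave a proximal IRLS algorithm for (1.3) with closed form steps. Let $L$ be the Lipschitz constant of $\nabla f$ and let $\rho>L/2$ be the proximal parameter. Their Theorems 3.3 and 3.4 show that the objective decreases, that every accumulation point is stationary, and that

$$\min_{k<N}\|X_{k+1}-X_k\|_F^2\le\frac{F_\varepsilon(X_0)-\inf F_\varepsilon}{N(\rho-L/2)}. \tag{1.4}$$

A short step, however, need not mean a small gradient. The weights can be of order $\varepsilon^{p/2-1}$, and $\varepsilon$ must be small for (1.3) to approximate (1.2).

Several related results are known. For fixed $\varepsilon$, Kurdyka–Łojasiewicz (KL) arguments give convergence of the whole sequence for methods of this type [6, 7], with constants that depend on the instance and on $\varepsilon$. Two-sided weights were introduced in [8]. Kümmerle, Masak and Stöger [9] recently proved linear rates for constrained nuclear norm minimization under a null space property, and showed that one-sided weights can be slower there.

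The idea of switching between left and right weights is taken from Krämer's work on log-determinant objectives [10, 11]. Theorem 3.3 of [11] gives stationarity of accumulation points when the smoothing stays positive, and a subsequential result when it vanishes slowly enough. It gives no rate. Outside IRLS, the standard descent argument gives an $O(\delta^{-2})$ bound for the proximal gradient method on (1.2), and KL-based results for other thresholding methods appear in [12, 13]. We know of no earlier IRLS gradient bound for (1.3), valid for arbitrary $A$, that avoids a negative power of $\varepsilon$.

This paper proves the following results for every $\rho\ge L/2$, including the endpoint, where (1.4) is void. The constants depend on $p,\tau,\rho$, a bound on the initial objective value and, unless stated otherwise, $m$ and $n$.

1. For the algorithm of [5], $\sum_k\|\nabla F_\varepsilon(X_k)\|_F=O(\varepsilon^{p/2-1})$ (Theorem 3.2).
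2. If the sides alternate, the same sum is bounded independently of $\varepsilon$ once $O(\log\log(1/\varepsilon))$ terms are removed, and (1.4) improves to $O(1/N^2)$ uniformly in $\varepsilon$. A bound of $O(\delta^{-2}+\log\log(1/\varepsilon))$ iterations holds with a constant that does not involve $m$ or $n$ (Theorem 3.6).
3. If the sides alternate and $\varepsilon_k\downarrow0$ at any speed, all accumulation points are stationary for (1.2). If $\sum_k\varepsilon_k^{p/4}<\infty$, the whole sequence converges (Theorem 3.4).

The resulting iteration bounds, $\varepsilon^{p/2-1}\delta^{-1}$ and $\delta^{-1}+\log\log(1/\varepsilon)$, are attained by examples with $\rho=L$ (Theorem 3.7). The upper bounds also cover IRLS with exact least squares steps.

The main new ingredient is Lemma 3.5, which bounds the gradient by two consecutive steps with a constant independent of $\varepsilon$. Three other devices have known origins. The superlinear collapse of small components parallels [14]. The summation lemma adapts the talweg argument of [15, 16], whose consequences for gradient descent are developed in [17]. Treating a perturbation as an extra variable is familiar from KL analyses such as [18].

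Section 2 fixes notation and proves the summation lemma. Section 3 contains the algorithm and the theorems, and Section 4 concludes.

## 2 Preliminaries

Throughout, $0<p<1$, $q=2-p$ and $\eta=\sqrt\varepsilon$. The norm $\|\cdot\|$ is the Frobenius norm, and $\sigma_i(X)=0$ for $i>\min\{m,n\}$. Put $\mathcal Q=A^*A$, so that $L$ is its largest eigenvalue. For $\varepsilon>0$, define

$$w(\sigma)=\tau p(\sigma^2+\varepsilon)^{-q/2},\qquad W_\varepsilon(X)=\tau p(X^TX+\varepsilon I)^{-q/2}.$$

Then $\nabla F_\varepsilon(X)=\nabla f(X)+XW_\varepsilon(X)=\nabla f(X)+W_\varepsilon(X^T)X$. As in [5], concavity of $S\mapsto\operatorname{tr}(S+\varepsilon I)^{p/2}$ gives

$$F_\varepsilon(X+D)\le F_\varepsilon(X)+\langle\nabla F_\varepsilon(X),D\rangle+\tfrac12\langle D,\mathcal QD\rangle+\tfrac12\langle D,DW_\varepsilon(X)\rangle. \tag{2.1}$$

The traces formed from $X^TX$ and $XX^T$ differ by a constant. Hence (2.1) also holds with $W_\varepsilon(X^T)D$ in place of $DW_\varepsilon(X)$.

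If symmetric matrices $S,S'$ have orthonormal eigenvectors $x_i,y_j$ with eigenvalues $\lambda_i,\mu_j$, then

$$x_i^T\big(\phi(S)-\phi(S')\big)y_j=\big(\phi(\lambda_i)-\phi(\mu_j)\big)x_i^Ty_j. \tag{2.2}$$

In particular, $\|\phi(S)-\phi(S')\|\le\operatorname{Lip}(\phi)\|S-S'\|$.

The function $F_0$ is smooth on the manifold of matrices of rank $r$. At a point with compact SVD $X=U_1\Sigma_1V_1^T$, its gradient along this manifold is

$$\operatorname{grad}F_0(X)=\nabla f(X)-(I-U_1U_1^T)\nabla f(X)(I-V_1V_1^T)+\tau pU_1\Sigma_1^{p-1}V_1^T.$$

We call $X$ *stationary* for (1.2) if $\operatorname{grad}F_0(X)=0$. This is the usual condition $0\in\partial F_0(X)$; see [12]. To measure stationarity continuously, put

$$H_1(X)=\tau pX+\nabla f(X)(X^TX)^{q/2},\qquad H_2(X)=\tau pX+(XX^T)^{q/2}\nabla f(X),$$

and $\operatorname{res}(X)=\|H_1(X)\|+\|H_2(X)\|$. With $G=\operatorname{grad}F_0(X)$, we have $H_1=GV_1\Sigma_1^qV_1^T$, $H_2=U_1\Sigma_1^qU_1^TG$ and $\|G\|\le\|GV_1\|+\|U_1^TG\|$. Thus $\operatorname{res}$ vanishes exactly at the stationary points, and for $r\ge1$,

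$$\|\operatorname{grad}F_0(X)\|\le\sigma_r(X)^{-q}\operatorname{res}(X). \tag{2.3}$$

The real field with exponentiation is o-minimal [19]. We use three standard facts about sets and functions definable in it [20].

- A definable family of nonempty sets has a definable choice function.
- Outside a finite set, a definable function of one variable is locally $C^1$ and either constant or strictly monotone.
- The members of a definable family of finite sets have bounded cardinality.

**Lemma 2.1** *Let $R,c>0$, and let $(\Psi,K)$ be one of the following pairs:*

*(a) $\Psi=F_\varepsilon$ with $\varepsilon>0$, and $K=\{X:\|X\|\le R\}$;*

*(b) $\Psi(Z,y)=F_0(Z)+y|y|$, and $K$ is the set of $(Z,y)$ such that $\|Z\|^2+y^2\le R^2$, $\operatorname{rank}Z=r$, and all nonzero singular values of $Z$ are at least $c$. The gradient in $Z$ is taken along the rank-$r$ manifold.*

*There is $C_0=C_0(m,n,p)$ with the following property. Let $I$ be a finite interval of integers, and let $z_k\in K$ and $0\le x_k\le\bar x$ for $k\in I$. Suppose that, for some $\mu>0$,*

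$$x_k^2\le\mu\big(\Psi(z_k)-\Psi(z_{k+1})\big)\quad\text{whenever }k,k+1\in I.$$

*Then, for every $\lambda>0$,*

$$\sum_{k\in I}x_k\le\lambda\sum_{k\in I}\|\operatorname{grad}\Psi(z_k)\|+C_0\Big(\frac{\mu R}{\lambda}+\bar x\Big).$$

*Proof* The quadratic $f$ is described by a number of coefficients depending only on $m,n$. Therefore the pairs $(\Psi,K)$ form finitely many definable families, with these coefficients and $\tau,\varepsilon,c,R$ as parameters. The set $K$ is compact. For $t\in J=\Psi(K)$, let

$$\chi(t)=\min\{\|\operatorname{grad}\Psi(z)\|:z\in K,\ \Psi(z)=t\},$$

and choose a minimizer $\gamma(t)$ definably in $t$ and the parameters.

By the facts above, there is a set $T\subset J$, of cardinality bounded in terms of $m,n,p$, such that $J\setminus T$ is a union of at most $|T|$ open intervals. On each of them, $\chi$ and all coordinates of $\gamma$ are $C^1$ and monotone. Differentiating $\Psi(\gamma(t))=t$ gives $1\le\chi(t)\|\gamma'(t)\|$. Consequently,

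$$\int_{J\setminus T}\frac{dt}{\chi(t)}\le\int_{J\setminus T}\|\gamma'(t)\|\,dt\le2R(mn+1)|T|.$$

Write $\gamma_k=\|\operatorname{grad}\Psi(z_k)\|$ and $J_k=[\Psi(z_{k+1}),\Psi(z_k)]$. These intervals have disjoint interiors, and $x_k=0$ if $J_k$ is a point. At most $2|T|$ nondegenerate intervals $J_k$ meet $T$. Together with the last index of $I$, they contribute at most $(2|T|+1)\bar x$.

On every other nondegenerate $J_k$, monotonicity gives $\chi\le\gamma_k+\gamma_{k+1}$. With $\psi_k=\int_{J_k}dt/\chi$, it follows that $x_k^2\le\mu(\gamma_k+\gamma_{k+1})\psi_k$. Hence

$$x_k\le\frac\lambda2(\gamma_k+\gamma_{k+1})+\frac{\mu\psi_k}{2\lambda}.$$

Summation completes the proof. □

## 3 Main results

Fix a self-adjoint operator $\mathcal P$ on $\mathbb R^{m\times n}$ and a number $\rho>0$ such that

$$\tfrac12\mathcal Q\preceq\mathcal P\preceq\rho\,\mathcal I. \tag{3.1}$$

**Algorithm 1** (Proximal reweighting with a choice of side)

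1. *Input:* $X_0$ and positive numbers $\varepsilon_0\ge\varepsilon_1\ge\cdots$.
2. For $k=0,1,\dots$, choose a *right step*, with $\mathcal W_k(X)=XW_{\varepsilon_k}(X_k)$, or a *left step*, with $\mathcal W_k(X)=W_{\varepsilon_k}(X_k^T)X$.
3. Set
$$X_{k+1}=\arg\min_X\ \langle\nabla f(X_k),X\rangle+\tfrac12\langle X-X_k,\mathcal P(X-X_k)\rangle+\tfrac12\langle X,\mathcal W_k(X)\rangle.$$

We say that the sides *alternate* if consecutive steps always use opposite sides. For $\mathcal P=\rho\mathcal I$ with $\rho\ge L/2$, the right and left steps are

$$(\rho X_k-\nabla f(X_k))\big(\rho I+W_{\varepsilon_k}(X_k)\big)^{-1},\qquad \big(\rho I+W_{\varepsilon_k}(X_k^T)\big)^{-1}(\rho X_k-\nabla f(X_k)).$$

Either is computed from one SVD of $X_k$. Right steps with constant $\varepsilon$ give the algorithm of [5]. The choice $\mathcal P=\mathcal Q$ gives exact least squares steps, as in [4].

Write $\eta_k=\sqrt{\varepsilon_k}$ and

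$$D_k=X_{k+1}-X_k,\quad d_k=\|D_k\|,\quad\Gamma_k=\nabla F_{\varepsilon_k}(X_k),\quad g_k=\|\Gamma_k\|.$$

The optimality condition of step 3 has the two forms

$$\mathcal W_k(X_{k+1})=Y_k:=-\nabla f(X_k)-\mathcal PD_k,\qquad\Gamma_k=-\mathcal PD_k-\mathcal W_k(D_k). \tag{3.2}$$

Fix $\Delta\ge F_{\varepsilon_0}(X_0)$ and put

$$R=(\Delta/\tau)^{1/p},\quad a=\tfrac12\tau pR^{-q},\quad B=2\sqrt{\rho\Delta}+4\rho R,\quad c=\Big(\frac{\tau p}{4B}\Big)^{1/(1-p)}.$$

Note that $w(\sigma)\le\tau pc^{-q}=4B/c$ for $\sigma\ge c$. Let $r_k$ be the number of singular values of $X_k$ that exceed $c$, and let $t_r(X)=(\sum_{i>r}\sigma_i(X)^2)^{1/2}$.

Below, $C$ denotes a constant depending only on $p,\tau,\rho,\Delta$, while $\hat C$ may also depend on $m,n$. Their values may change from line to line. Neither depends in any further way on $A$, $b$, $X_0$ or the smoothing parameters. Arguments written for a right step do not use $n\le m$, so they apply to a left step by transposition.

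**Lemma 3.1** *For any choice of sides, the following statements hold.*

*(1) $\|X_k\|\le R$, $\eta_k\le R$, $\|Y_k\|\le B$, and $\|\nabla f\|\le B$ on the ball of radius $R$. Moreover,*

$$F_{\varepsilon_k}(X_k)-F_{\varepsilon_{k+1}}(X_{k+1})\ge\tfrac12\langle D_k,\mathcal W_k(D_k)\rangle\ge ad_k^2. \tag{3.3}$$

*In particular, $\sum_kd_k^2\le\Delta/a$. Also $d_k\le g_k/(2a)$.*

*(2) For every $r\ge0$,*

$$t_r(X_{k+1})\le\frac c2\Big(\frac{\max\{\sigma_{r+1}(X_k),\eta_k\}}c\Big)^q. \tag{3.4}$$

*In a right step, the same bound holds for $\|X_{k+1}V_2\|$, where $V_2$ contains the right singular vectors of $X_k$ of index greater than $r$.*

*(3) $r_k\le\bar r:=\Delta/(\tau c^p)$, and $r_{k+1}\le r_k$ whenever $\eta_k\le c$.*

*Proof* Substituting (3.2) into (2.1) gives

$$F_{\varepsilon_k}(X_k)-F_{\varepsilon_k}(X_{k+1})\ge\langle D_k,(\mathcal P-\tfrac12\mathcal Q)D_k\rangle+\tfrac12\langle D_k,\mathcal W_k(D_k)\rangle.$$

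Since $F_\varepsilon$ increases with $\varepsilon$, the first inequality in (3.3) follows, and $F_{\varepsilon_k}(X_k)\le\Delta$. Therefore $\sum_{i\le n}(\sigma_i(X_k)^2+\varepsilon_k)\le R^2$ and $\mathcal W_k\succeq2a\mathcal I$. This proves (3.3). Pairing the second equation in (3.2) with $D_k$ gives $2ad_k\le g_k$. The bounds by $B$ follow from $L\le2\rho$ and $\|\nabla f(X_k)\|\le\sqrt{2L\Delta}$.

In a right step, (3.2) gives $X_{k+1}=Y_kW_{\varepsilon_k}(X_k)^{-1}$. Hence

$$\|X_{k+1}V_2\|\le\frac B{\tau p}\big(\sigma_{r+1}(X_k)^2+\varepsilon_k\big)^{q/2},$$

which is at most the right side of (3.4). The matrix $X_{k+1}(I-V_2V_2^T)$ has rank at most $r$, so $t_r(X_{k+1})\le\|X_{k+1}V_2\|$. Finally, $r_k\tau c^p\le\Delta$, and (3.4) with $r=r_k$ proves the last assertion. □

**Theorem 3.2** *Let $\varepsilon_k\equiv\varepsilon$. For any choice of sides, and in particular for the algorithm of [5] with $\rho\ge L/2$, the sequence $\{X_k\}$ converges to a stationary point of (1.3), and*

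$$\sum_{k=0}^\infty g_k\le\hat C\varepsilon^{p/2-1}.$$

*Thus at most $\hat C\varepsilon^{p/2-1}\delta^{-1}$ iterates have $g_k>\delta$.*

*Proof* Put $w_0=w(0)=\tau p\eta^{-q}$. Since $2a\mathcal I\preceq\mathcal W_k\preceq w_0\mathcal I$, relations (3.2) and (3.3) give

$$g_k^2\le\omega\big(F_\varepsilon(X_k)-F_\varepsilon(X_{k+1})\big),\qquad\omega=4\Big(\frac{\rho^2}{2a}+w_0\Big).$$

Apply Lemma 2.1(a) with $x_k=g_k$, $\mu=\omega$, $\bar x=\sqrt{\omega\Delta}$ and $\lambda=1/2$. Every partial sum of the $g_k$ is at most $C_0(4\omega R+2\sqrt{\omega\Delta})$. This is at most $\hat C\eta^{-q}$ because $\eta\le R$. Since $d_k\le g_k/(2a)$, the sequence has finite length. Its limit is stationary because $g_k\to0$. □

We now turn to alternation. A right step controls $H_1$ and a left step controls $H_2$, however small the smoothing parameter is.

**Lemma 3.3** *Let $Z_k$ be obtained from $X_k$ by deleting its singular values that are at most $c$. Then*

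$$\|X_k-Z_k\|+\|\operatorname{grad}F_0(Z_k)\|\le C\operatorname{res}(X_k). \tag{3.5}$$

*If the sides alternate, then also*

$$\operatorname{res}(X_k)\le C(d_k+d_{k+1}+\eta_k^q). \tag{3.6}$$

*Proof* Apply (2.2) to $\phi(t)=|t|^q$ and the symmetric matrix $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. As $q>1$, the maps $X\mapsto(X^TX)^{q/2}$ and $X\mapsto(XX^T)^{q/2}$ are $C$-Lipschitz on the ball of radius $R$. So are $H_1$ and $H_2$.

If $v_i$ is a right singular vector of $X_k$ with $\sigma_i\le c$, then

$$\|H_1(X_k)v_i\|\ge\tau p\sigma_i-B\sigma_i^q\ge\tfrac34\tau p\sigma_i.$$

Thus $\|X_k-Z_k\|\le C\operatorname{res}(X_k)$. The Lipschitz bound and (2.3) now give (3.5).

For a right step, put $S=X_k^TX_k$. By (3.2), $\tau pX_{k+1}=Y_k(S+\varepsilon_kI)^{q/2}$, and therefore

$$H_1(X_k)=Y_k\big[(S+\varepsilon_kI)^{q/2}-S^{q/2}\big]-(\mathcal PD_k)S^{q/2}-\tau pD_k.$$

The bracket has spectral norm at most $\eta_k^q$, since $q/2<1$. Hence $\|H_1(X_k)\|\le C(d_k+\eta_k^q)$. The next step is a left step, so $\|H_2(X_{k+1})\|\le C(d_{k+1}+\eta_k^q)$. The Lipschitz property of $H_2$ gives (3.6). □

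**Theorem 3.4** *Suppose that the sides alternate.*

*(1) If $\varepsilon_k\to0$, every accumulation point of $\{X_k\}$ is stationary for (1.2).*

*(2) For every finite interval of indices $I$,*

$$\sum_{k\in I}\big(d_k+\operatorname{res}(X_k)\big)\le\hat C\Big(1+\sum_{k\in I}\varepsilon_k^{p/4}\Big). \tag{3.7}$$

*(3) If $\Sigma_0=\sum_k\varepsilon_k^{p/4}<\infty$, then $\{X_k\}$ converges to a stationary point of (1.2), and $\min_{k<N}\operatorname{res}(X_k)\le\hat C(1+\Sigma_0)/N$.*

*Proof* Statement (1) follows from $d_k\to0$, (3.6) and the continuity of $\operatorname{res}$. Statement (3) follows from (1) and (2).

For (2), it suffices by (3.6) to bound $\sum_Id_k$. An index with $\eta_k>c$ contributes at most $2R\le C\eta_k^{p/2}$. By Lemma 3.1(3), the other indices form at most $\bar r+1$ intervals on which $r_k$ is constant. We may therefore assume that $\eta_k\le c$ and $r_k=r$ throughout $I$.

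Put $\xi_k=\max\{\sigma_{r+1}(X_k),\eta_k\}\le c$. By (3.4), $\xi_{k+1}\le\max\{\xi_k/2,\eta_{k+1}\}$. Raising this to the power $p/2$ and summing gives

$$\sum_{k\in I}\xi_k^{p/2}\le C\Big(1+\sum_{k\in I}\eta_k^{p/2}\Big). \tag{3.8}$$

Since $\|X_k-Z_k\|\le\sqrt n\,\xi_k$ and $0\le(\sigma^2+\varepsilon_k)^{p/2}-\sigma^p\le\eta_k^p$, we have

$$|F_{\varepsilon_k}(X_k)-F_0(Z_k)|\le\hat C\xi_k^p.$$

Choose $y_k$ with $y_k|y_k|=F_{\varepsilon_k}(X_k)-F_0(Z_k)$, so that $|y_k|\le\hat C\xi_k^{p/2}$. The points $(Z_k,y_k)$ lie in a set of the form in Lemma 2.1(b), with radius at most $\hat C$. They satisfy $\Psi(Z_k,y_k)=F_{\varepsilon_k}(X_k)$. By Lemma 3.3,

$$\|\operatorname{grad}\Psi(Z_k,y_k)\|\le\|\operatorname{grad}F_0(Z_k)\|+2|y_k|\le\hat C\big(d_k+d_{k+1}+\xi_k^{p/2}\big).$$

In view of (3.3), Lemma 2.1 applies with $x_k=d_k$, $\mu=1/a$ and $\bar x=2R$. Use $\sum_Id_{k+1}\le\sum_Id_k+2R$, and take $\lambda$ small enough to absorb the multiple of $\sum_Id_k$ on the right. The result is $\sum_Id_k\le\hat C(1+\sum_I\xi_k^{p/2})$, and (3.8) finishes the proof. □

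For constant $\varepsilon$, we want to bound the full gradient of $F_\varepsilon$. This includes the block belonging to the small singular values, where both weights are large. Put

$$c_0=2^{-1/(1-p)}c,\qquad\kappa=2\rho+8B/c_0,\qquad\nu=\tfrac c2(\eta/c)^q,\qquad w_0=\tau p\eta^{-q}.$$

Then $\nu w_0=2B$. If $\eta\le c_0$, then $\eta\le c/2$ and $\nu\le\eta/4$.

**Lemma 3.5** *Let $\varepsilon_k\equiv\varepsilon$ with $\eta\le c_0$, and let the sides alternate. If $r_k=r_{k+1}=r$ and $t_r(X_k)\le\nu$, then*

$$g_{k+1}\le\kappa(d_k+d_{k+1})+\tfrac14g_k. \tag{3.9}$$

*Proof* Assume that step $k$ is a right step. Drop the index $k$, and mark quantities at $k+1$ by $+$. Write $W=W_\varepsilon(X)$ and $W^+=W_\varepsilon(X^+)$. Split full SVDs of $X$ and $X^+$ after index $r$, with blocks $U_i,\Sigma_i,V_i$ and $U_i^+,\Sigma_i^+,V_i^+$ for $i=1,2$. Empty blocks are allowed. By Lemma 3.1(2),

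$$\|\Sigma_2^+\|\le\|X^+V_2\|\le\nu.$$

The next step is a left step, and its weight is at most $4B/c$ on the range of $U_1^+$. Thus (3.2) gives

$$\|U_1^{+T}\Gamma^+\|\le(\rho+4B/c)d^+. \tag{3.10}$$

For the remaining rows, (3.2) at step $k$ gives

$$\Gamma^+=(\mathcal Q-\mathcal P)D+X^+(W^+-W).$$

By (3.1), $-\rho\mathcal I\preceq\mathcal Q-\mathcal P\preceq\rho\mathcal I$. Since $U_2^{+T}X^+=\Sigma_2^+V_2^{+T}$, we obtain

$$\|U_2^{+T}\Gamma^+\|\le\rho d+\nu\|V_2^{+T}(W^+-W)V_1\|+\nu\|V_2^{+T}(W^+-W)V_2\|. \tag{3.11}$$

To estimate the last two terms, let $s=\|V_1^{+T}V_2\|=\|V_2^{+T}V_1\|$. These norms agree because both squares equal $r-\|V_1^{+T}V_1\|^2$. Also let $s'=\|U_2^TU_1^+\|$. As in Wedin's perturbation argument [21],

$$\Sigma_1^+V_1^{+T}V_2=U_1^{+T}X^+V_2=U_1^{+T}DV_2+U_1^{+T}U_2\Sigma_2,$$

$$U_2^TU_1^+\Sigma_1^+=U_2^TDV_1^++\Sigma_2V_2^TV_1^+.$$

These identities give $cs\le\nu$, $cs\le d+\nu s'$ and $cs'\le d+\nu s$. Hence

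$$s\le\min\{\nu/c,\ 2d/c\}.$$

All eigenvalues of $W$ and $W^+$ lie in $(0,w_0]$. By (2.2), it follows that

$$\nu\|V_2^{+T}(W^+-W)V_1\|\le\nu w_0s\le4Bd/c. \tag{3.12}$$

Next, $t\mapsto\tau p(t+\varepsilon)^{-q/2}$ has Lipschitz constant at most $w_0/\varepsilon$ on $[0,\infty)$. Using (2.2) and $X^{+T}X^+-X^TX=X^{+T}D+D^TX$, we get

$$\|V_2^{+T}(W^+-W)V_2\|\le\frac{w_0\nu}\varepsilon\big(\|DV_2\|+\|DV_2^+\|\big).$$

On the range of $V_2$, the weight $W$ is at least $w(\eta)\ge w_0/2$. Therefore (3.2) and the bound $s\le\nu/c$ give

$$\|DV_2\|\le\frac{2(g+\rho d)}{w_0},\qquad\|DV_2^+\|\le\|DV_2\|+\frac{\nu d}c.$$

Since $\nu^2/\varepsilon\le1/16$ and $\nu w_0=2B$,

$$\nu\|V_2^{+T}(W^+-W)V_2\|\le\frac1{16}\Big(4g+4\rho d+\frac{2Bd}c\Big). \tag{3.13}$$

Combining (3.10)–(3.13) proves (3.9). □

**Theorem 3.6** *Let $\varepsilon_k\equiv\varepsilon$, let the sides alternate, and put $\Lambda=\log\log(16+1/\varepsilon)$. There is a set $\mathcal E$ of at most $C\Lambda$ indices such that*

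$$\sum_{k\notin\mathcal E}g_k^2\le C,\qquad\sum_{k\notin\mathcal E}g_k\le\hat C,\qquad\sum_{k=0}^\infty d_k\le\hat C. \tag{3.14}$$

*Consequently, for every $\delta>0$ and $N\ge1$,*

$$\#\{k:g_k>\delta\}\le C\Lambda+\min\Big\{\frac C{\delta^2},\frac{\hat C}\delta\Big\},\qquad\min_{k<N}\|X_{k+1}-X_k\|^2\le\frac{\hat C}{N^2}.$$

*Proof* Suppose first that $\eta\le c_0$. By Lemma 3.1(3), the indices split into at most $\bar r+1$ maximal intervals on which $r_k$ is constant. Consider one of them, starting at $j$, with $r_j=r$. Put

$$u_l=\max\{\sigma_{r+1}(X_{j+l}),\eta\}/c.$$

Then $u_0\le1$, and (3.4) gives $u_{l+1}\le\max\{u_l^q/2,\eta/c\}$. By induction,

$$u_l\le\max\{2^{-q^{l-1}},\eta/c\}\qquad(l\ge1).$$

Hence $u_l=\eta/c$ for $l\ge\ell:=1+\lceil\log_q\log_2(c/\eta)\rceil$. One more application of (3.4) gives $t_r(X_{j+l})\le\nu$ for $l\ge\ell+1$.

Let $\mathcal E$ consist of the first $\ell+1$ indices of each interval, or of the whole interval if it is shorter. Then $|\mathcal E|\le(\bar r+1)(\ell+1)\le C\Lambda$. The complement consists of at most $\bar r+1$ intervals. On each of them, (3.9) holds for consecutive indices, and

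$$g_k\le B+(4B/c)R+w_0\nu\le C.$$

If instead $\eta>c_0$, take $\mathcal E=\emptyset$. Now $w_0\le8B/c_0$, so (3.2) gives $g_k\le\kappa d_k$. Thus (3.9) and $g_k\le C$ hold for all $k$.

In either case, let $I$ be a finite initial segment of one of the intervals outside $\mathcal E$. Summing (3.9), and then its consequence

$$g_{k+1}^2\le4\kappa^2(d_k^2+d_{k+1}^2)+\tfrac18g_k^2,$$

gives

$$\sum_Ig_k\le C+\frac{8\kappa}3\sum_Id_k,\qquad\sum_Ig_k^2\le C+\frac{64\kappa^2}7\sum_Id_k^2. \tag{3.15}$$

The first bound in (3.14) follows from $\sum_kd_k^2\le\Delta/a$.

For the second bound, apply Lemma 2.1(a) with $x_k=d_k$, $\mu=1/a$, $\bar x=2R$ and $\lambda=3/(16\kappa)$. Substitution into (3.15) gives $\sum_Ig_k\le\frac12\sum_Ig_k+\hat C$. Now sum over the at most $\bar r+1$ intervals.

Finally, $d_k\le g_k/(2a)$ bounds the length outside $\mathcal E$. On each of the at most $\bar r+1$ blocks of $\mathcal E$, estimate (3.7) bounds the length by $\hat C(1+(\ell+1)\eta^{p/2})$. This is at most $\hat C$, because $(\ell+1)\eta^{p/2}$ is bounded for $0<\eta\le c_0$. The consequences of (3.14) are immediate. □

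The last theorem shows that the bounds of order $\delta^{-1}$ in Theorems 3.2 and 3.6 have the right dependence on both $\delta$ and $\varepsilon$.

**Theorem 3.7** *Let $m\ge n\ge2$ and $\tau=1/(12p)$. Let $A$ be the vectorization map and $\mathcal P=\mathcal I$, so that $\rho=L=1$. Suppose that $0<\delta\le1/128$, $\varepsilon_k\equiv\varepsilon$ and $\eta^{1-p}\le1/24$. In each case below, there are $b$ and $X_0$ with $F_\varepsilon(X_0)\le3+(n+1)\tau$ such that $g_k>\delta$ for all $0\le k\le N$:*

*(1) only right steps are used, and $N=\varepsilon^{p/2-1}/(1000\delta)$;*

*(2) the sides are arbitrary, and $N=1/(200\delta)$;*

*(3) the sides are arbitrary, and $N=\log_2\log_{52}(1/\eta)$.*

*Proof* Regard $b$ as a matrix. A right step is $X^+=b\Pi$ with $\Pi=(I+W_\varepsilon(X))^{-1}$, and a left step is its transposed analogue. Padding $b$ and $X_0$ with zeros preserves the iteration, so we work with $2\times2$ matrices. In both examples, $X_0$ has rank one, $\|X_0\|=1$ and $\|b\|\le\sqrt2$. This gives the bound on $F_\varepsilon(X_0)$.

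For (1) and (2), take

$$\beta=8\delta,\qquad b=\operatorname{diag}(1,\sqrt{1-\beta}),\qquad X_0=vv^T,\qquad v=(1,1)^T/\sqrt2.$$

All iterates satisfy $1/2\le\sigma_1\le1$ and $\sigma_2\le\eta$. Indeed, under these conditions the eigenvalues of $\Pi$ satisfy

$$3/4\le\pi_1\le1,\qquad\pi_2\le24\eta^q\le\eta,$$

and multiplication by $b$ preserves the asserted bounds.

Let $u_i,v_i$ be singular vectors of an iterate $X$. Let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $v_1$ and $e_1$. Put $b_{ij}=u_i^Tbv_j$ and $M=b^Tb=I-\beta e_2e_2^T$. In these singular bases, the off-diagonal entries of $\nabla F_\varepsilon(X)$ are $-b_{12}$ and $-b_{21}$. Hence

$$\tfrac\beta2\sin2\theta=|v_1^TMv_2|=|b_{11}b_{12}+b_{21}b_{22}|\le\sqrt2\,\|\nabla F_\varepsilon(X)\|.$$

It follows that $g_k\ge\beta/4=2\delta$ as long as $|\theta-\pi/4|\le\pi/8$.

It remains to bound the rotation in one step. If a symmetric $2\times2$ matrix $G$ has $G_{11}-G_{22}\ge1/4$, its leading eigenvector makes an angle $\alpha\le4|G_{12}|$ with the first basis vector, because $\tan2\alpha=2|G_{12}|/(G_{11}-G_{22})$. For a right step, apply this twice in the basis $v_1,v_2$.

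- For $G=X^{+T}X^+=\Pi M\Pi$, we have $G_{11}-G_{22}\ge\frac9{16}(1-\beta)-\eta^2\ge\frac14$ and $|G_{12}|\le\beta\pi_2/2$. Thus $v_1^+$ is within angle $48\beta\eta^q\le8\beta$ of $v_1$.
- The matrix $G=X^+X^{+T}=b\Pi^2b$ differs from $\Pi^2$ by at most $2\beta$ in spectral norm. So $G_{11}-G_{22}\ge\frac9{16}-\eta^2-4\beta\ge\frac14$ and $|G_{12}|\le2\beta$. Thus $u_1^+$ is within angle $8\beta$ of $v_1$.

By symmetry, after a left step both leading singular vectors are within angle $8\beta$ of $u_1$. After $k$ steps, therefore, $|\theta-\pi/4|\le384\delta\eta^qk$ if only right steps are used, and $|\theta-\pi/4|\le64\delta k$ in general. This proves (1) and (2).

For (3), take $b=\frac1{48}e_1e_1^T$ and $X_0=e_1e_1^T$. For either side, $X_k=x_ke_1e_1^T$ with $0<x_k\le1$ and

$$x_{k+1}=\frac1{48(1+w(x_k))}\ge\frac{x_k^2}{52}.$$

Thus $x_k\ge52^{1-2^k}\ge\eta$ for $k\le\log_2\log_{52}(1/\eta)$. For these indices, $x_kw(x_k)\ge x_k^{p-1}/24\ge1/24$. Therefore

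$$g_k=\big|x_k-\tfrac1{48}+x_kw(x_k)\big|\ge\tfrac1{48}>\delta.\qquad\square$$

## 4 Conclusion

For fixed dimensions and the parameters of Theorem 3.7, the worst-case gradient complexity of the algorithm of Ma and Ren is $\Theta(\varepsilon^{p/2-1}\delta^{-1})$. Alternating the side of the weight reduces it to $\Theta(\delta^{-1}+\log\log(1/\varepsilon))$. The upper bounds hold for all $\tau>0$ and $\rho\ge L/2$. Alternation also allows the smoothing parameter to vanish, for instance geometrically, while the iterates converge to a stationary point of the Schatten-$p$ problem itself.

The constants in the $\delta^{-1}$ and $N^{-2}$ bounds come from o-minimality and are not explicit in the dimensions. All results concern stationarity of the generated descent sequence. They do not assert global optimality or recovery of a prescribed matrix.
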